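\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{From Polynomial Convergence to PSPACE-Completeness:\\ Random Best Responses in Player-specific Congestion Games on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider player-specific singleton congestion games in which each of $n$ players chooses between two resources, so that the players are the edges of a multigraph. From every state of such a game, a short sequence of best responses leads to a Nash equilibrium. We ask what happens if the player who moves is chosen uniformly at random.

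If no resource can hold more than two players, we prove that this dynamics terminates after $O(n^8)$ steps in expectation, on every graph. If resources can hold three players, we prove that it can simulate any space-bounded Turing machine with exponentially small error, already on graphs of maximum degree five. Predicting which equilibrium is reached from a given state is then PSPACE-complete, even if the game has only two equilibria and both are known. It also follows that the dynamics can take $2^{n^{\Omega(1)}}$ steps, so a conjecture of Ackermann and R\"oglin holds even with bounded degree and bounded congestion.

For threshold games, in which a player's preference depends on the congestion of only one of its resources, we show that the same transition occurs exactly between maximum degree four and maximum degree five.
\end{abstract}

\section{Introduction}

This paper is about how long selfish players need to find a pure Nash equilibrium of a player-specific singleton congestion game, and about which equilibrium they find. In such a game every player allocates one resource and has its own increasing delay functions. Milchtaich~\cite{Mil} showed that best responses can cycle, but that from every state some polynomially long sequence of them ends in an equilibrium. Hence the \emph{random best response dynamics}, in which a uniformly random unsatisfied player moves in each step, terminates almost surely.

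Ackermann and R\"oglin~\cite{AR} asked for the expected number of steps. They concentrated on games with two resources per player, viewed as graphs, and proved quadratic bounds for trees and circles. For general games they conjectured a super-polynomial lower bound. Their evidence came from simulations of \emph{threshold games}, in which every player looks at only one of its two resources, with degrees and congestions that grow with the size of the game. They explained both behaviors by \emph{tokens}, which mark overloaded and underloaded resources. On circles tokens only move and vanish, whereas in their hard instances two tokens that meet can create new ones.

We show that the slow behavior goes far beyond a long running time: the dynamics can carry out arbitrary space-bounded computations. We also determine exactly where this starts, in terms of the capacity of the resources and, for threshold games, in terms of the degree. All entries of the following table refer to games with two resources per player and to worst-case initial states.

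\begin{center}
\begin{tabular}{|l|l|l|}\hline
 & $O(n^8)$ expected steps & $2^{n^{\Omega(1)}}$ steps, outcome PSPACE-complete\\
 & (Theorem~\ref{thm:upper}) & (Theorem~\ref{thm:sim}, Corollary~\ref{cor:main})\\ \hline
arbitrary delays & capacity $2$, any degree & capacity $3$, maximum degree $5$\\
threshold games & maximum degree $4$ & maximum degree $5$\\ \hline
\end{tabular}
\end{center}

Because of Milchtaich's theorem, no construction can force a long computation under all schedules. At every moment of our simulation, polynomially many best responses would suffice to end it. The computation is reliable only because the schedule is random.

The main difficulty is to copy a signal. With bounded degree, a meeting of two tokens creates new ones only with a small constant probability, and every resource at which they could meet tends to drive them apart. We space the meeting points so that random fluctuations just make up for this repulsion, and two tokens meet infinitely often. A finite piece of this construction drives a supercritical branching process, from which we build clocked circuits.

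The upper bounds face a different obstacle. Even if the number of tokens cannot grow, overload and underload tokens might avoid each other for exponentially long in a complicated graph. We rule this out without looking at the graph. While the tokens avoid each other, the moves of the two kinds commute. The dynamics then cannot be distinguished from one that, for a while, moves only overload tokens, and the latter soon comes to a halt.

We leave open the case of degree three and four when delays and capacities are both unrestricted, and the extension of the upper bounds to more than two resources per player. Our hard instances are not the ones simulated in~\cite{AR}, and we have not optimized any exponent.

\subsection{Definitions and Notations}

A \emph{game} has $n$ players. Player $i$ chooses between two distinct resources, and for each of them it has a strictly increasing delay function $d^i_r\colon\mathbb N\to\mathbb N$. In a \emph{state} every player allocates one of its resources. The \emph{congestion} $n_r$ is the number of players on $r$, and a player $i$ on $r$ has delay $d^i_r(n_r)$. As in~\cite{AR}, no player is ever indifferent. The resources are the nodes and the players the edges of a multigraph, so the \emph{degree} of a resource is the number of players that can allocate it. We discard resources of degree zero.

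A player is \emph{unsatisfied} if changing its resource lowers its delay, and such a change is a \emph{move}. A state without unsatisfied players is a \emph{Nash equilibrium}. We sometimes run the random best response dynamics in continuous time. Every player then has an independent Poisson \emph{clock} of rate one, and it moves when its clock rings if it is unsatisfied. This does not change the distribution of the sequence of moves.

A game has \emph{capacity $k$} if, for every player, all delays at congestions above $k$ exceed all delays at congestions up to $k$. Initial states of such games are required to have congestion at most $k$ on every resource. All later states then have this property too.

In a \emph{threshold game} every player has a \emph{source}, a \emph{target} and an integer \emph{threshold} $c\ge0$. Its best response is the source if and only if fewer than $c$ other players allocate the source. We say that the player is \emph{on} if it allocates its source and \emph{off} otherwise. It is an \emph{output} of its source and an \emph{input} of its target. Thus the congestion of a resource is the number of its inputs that are off plus the number of its outputs that are on.

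\subsection{Related Work}

Congestion games with common delay functions have a potential~\cite{Ros}, and in the singleton case every sequence of best responses has polynomial length~\cite{Ieong}. If strategies are arbitrary sets of resources, computing an equilibrium is PLS-complete~\cite{FPT}. Milchtaich's existence theorem extends to player-specific matroid games~\cite{ARV}. Two-sided markets also admit short paths to stability, and random dynamics in these markets can take exponential time~\cite{AGMRV}.

The closest work is~\cite{AR}. We take from it the graph representation, the tokens, the three types of players used in Section~\ref{sec:three}, and the idea that two tokens of the same kind can trigger a new pair. Circles have congestion at most two, so Theorem~\ref{thm:upper} covers them, with a weaker exponent.

Fabrikant and Papadimitriou~\cite{FP} and Mirrokni and Skopalik~\cite{MS} prove that questions about sink equilibria are PSPACE-complete. The latter paper covers player-specific congestion games in which strategies consist of many resources. Its reduction leaves the players essentially one sequence of moves, and it encodes the answer in whether an equilibrium is ever reached. Neither is possible for long computations in singleton games.

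Lemma~\ref{lem:frame} is an approximate version of an argument for commuting Markov operators from the theory of zero-two laws~\cite{FW,Fog}. Representing a signal by a bundle of unreliable wires goes back to von Neumann~\cite{vN}, and the monotone formulas in Lemma~\ref{lem:sync} are Valiant's~\cite{Val}.

\section{Player-specific Congestion Games with Small Congestion or Small Degree}

In this section we prove the upper bounds.

\begin{theorem}\label{thm:upper}
Consider a game with $n$ players and two resources per player, together with an initial state. In each of the following cases the random best response dynamics terminates after $O(n^8)$ steps in expectation.
\begin{enumerate}
\item[(a)] The congestion of every resource takes at most three values in the states reachable from the initial state. This includes all games of capacity two.
\item[(b)] The game is a threshold game of maximum degree at most four.
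\end{enumerate}
\end{theorem}

We first give a general criterion and then verify it in the two cases.

\subsection{A Framework Based on Commuting Moves}

\begin{lemma}\label{lem:frame}
Let $\calS$ be a set of states that is closed under moves. Suppose that some moves are called \emph{pushes}, some others \emph{pulls}, and some states \emph{calm}, such that the following holds in $\calS$.
\begin{enumerate}
\item[(C1)] In a calm state every move is a push or a pull. All pushes of a given player go in the same direction, and so do all its pulls.
\item[(C2)] If a push leads from a calm state to a calm state, then the same players have a pull in both states. The same holds with pushes and pulls exchanged.
\item[(C3)] There is a function $\Psi$ on $\calS$ with $|\Psi|=O(n)$ such that the changes of $\Psi$, summed over all moves available in a state, are at most $0$, and at most $-1/4$ if the state is not calm.
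\end{enumerate}
Then from every state in $\calS$ the dynamics terminates after $O(n^8)$ steps in expectation.
\end{lemma}

\begin{proof}
We define two stochastic matrices. In a step of $A$, a uniformly random player moves if it has a push. In a step of $B$, a uniformly random player moves if it has a move that is not a push. The chain $P=(A+B)/2$ makes each available move with probability $1/(2n)$, so it is the random best response dynamics with additional idle steps. Let $X_t$ be its state at time $t$, let the row vector $\mu_t$ be the distribution of $X_t$, and let $\nu_t$ be the probability that $X_t$ is not calm. By (C3), $\E\Psi(X_{t+1})\le\E\Psi(X_t)-\nu_t/(8n)$. Hence
\begin{equation}\label{eq:nu}
\sum_{t\ge0}\nu_t=O(n^2).
\end{equation}

Let $D=A-P=(A-B)/2$, so that $PD-DP=(BA-AB)/2$. Draw a state $S$ from $\mu_t$, a player for a step of $A$, and a player for a step of $B$. Suppose that $S$ is calm and that so are the two states obtained from $S$ by a single one of these steps. By (C1) and (C2), the order of the two steps then does not matter. The supposition fails with probability at most $\nu_t+2\nu_{t+1}$, because $\mu_tA+\mu_tB=2\mu_{t+1}$. Thus, in the $\ell_1$-norm,
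\begin{equation}\label{eq:comm}
\|\mu_t(PD-DP)\|\le\nu_t+2\nu_{t+1}.
\end{equation}

Let $\varepsilon_s=1$ if the chain uses $A$ at time $s$, and $\varepsilon_s=-1$ if it uses $B$. For $s\le t$, the entry of $v_s=\mu_sDP^{t-s}$ at a state $S$ is $\E[\varepsilon_s\mathbf 1\{X_{t+1}=S\}]$. The signs are independent and uniform. Therefore the average of $v_{t-w+1},\dots,v_t$ has norm at most $\E|\varepsilon_{t-w+1}+\dots+\varepsilon_t|/w\le w^{-1/2}$. Moreover $v_{s+1}-v_s=\mu_s(PD-DP)P^{t-s-1}$, and stochastic matrices do not increase the norm. Comparing $v_t$ with the average and using \eqref{eq:comm}, we get
\begin{equation}\label{eq:D}
\|\mu_tD\|\le w^{-1/2}+3\sum_{s=t-w+1}^{t}\nu_s .
\end{equation}

Set $k=10n^2$ and $w=(10k)^2$, and cut time into intervals of length $2w$. By \eqref{eq:nu}, on one of the first $O(n^2k)$ intervals the $\nu_s$ sum to at most $1/(30k)$. Let $t=O(n^8)$ be its midpoint. By \eqref{eq:D}, $\|\mu_{t+j}D\|\le1/(5k)$ for $0\le j<k$, and so
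\[
\|\mu_tA^k-\mu_{t+k}\|=\Big\|\sum_{j=0}^{k-1}\mu_{t+j}DA^{k-1-j}\Big\|\le\frac15 .
\]
Under $A$ alone every player moves at most once, and while a push is available each step makes one with probability at least $1/n$. By Markov's inequality, no push is left after $k$ steps of $A$ with probability at least $9/10$. Hence $X_{t+k}$ has no push with probability at least $4/5$.

Except with probability $1/30$, the states $X_{t+k},\dots,X_{t+2k}$ are all calm. If the first of them has no push, then by (C1) and (C2) all moves in this period are pulls, so there are at most $n$ of them. By Markov's inequality, the probability of making at most $n$ moves in $k$ steps without reaching an equilibrium is at most $2n(n+1)/k\le2/5$. So $X_{t+2k}$ is an equilibrium with probability at least $4/5-1/30-2/5>1/3$. This holds for every initial state in $\calS$, and the lemma follows.
\end{proof}

\subsection{Three Congestion Values}\label{sec:three}

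\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $\calS$ be the set of reachable states. A move changes a congestion by at most one, so there are integers $L_r\ge1$ with $|n_r-L_r|\le1$ throughout $\calS$. A resource is \emph{overloaded} if $n_r>L_r$ and \emph{underloaded} if $n_r<L_r$. In both cases it carries a token.

Fix a player and write $r^-=d_r(L_r)$ and $r^+=d_r(L_r+1)$ for its delays. It has one of these delays before and after each of its moves. Name its resources $u$ and $v$ so that $u^-<v^-$. There are three types.
\begin{description}
\item[Type 1:] $u^-<u^+<v^-<v^+$. The player never moves to $v$.
\item[Type 2:] $u^-<v^-<u^+<v^+$. It moves to $v$ only if $u$ is overloaded and $v$ is underloaded. It moves to $u$ only if $v$ is overloaded or $u$ is underloaded.
\item[Type 3:] $u^-<v^-<v^+<u^+$. It moves to $v$ only if $u$ is overloaded, and to $u$ only if $u$ is underloaded.
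\end{description}
A move of a type 3 player that is made while $v$ carries no token is a push if it goes to $v$ and a pull if it goes to $u$. A state is calm if all its moves are pushes or pulls. This gives (C1). Let
\[
\Psi=\#\{\text{tokens}\}+3\,\#\{\text{type 1 players on their }v\}+\#\{\text{type 2 players on their }v\}.
\]
A move removes a token from the resource it leaves if that resource is overloaded, and otherwise adds one. It removes a token from the resource it enters if that resource is underloaded, and otherwise adds one. By the list above, pushes and pulls preserve $\Psi$ and all other moves lower it by at least one. This gives (C3).

Consider a type 3 player that allocates $v$ while $u$ is underloaded and $v$ is not. It is unsatisfied, so in a calm state it has a pull. Conversely, every pull is of this form. A push does not change the set of underloaded resources, and the pushing player has no pull before or after it. This proves the first half of (C2). The second half is symmetric, and Lemma~\ref{lem:frame} applies.
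\end{proof}

\subsection{Threshold Games of Degree Four}

Here tokens can be created, but we show that this does not pay off in expectation.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Turning off is a push and turning on is a pull, so (C1) holds. At a resource with congestion $x$, an output with threshold $c$ has a push if it is on and $c<x$, and a pull if it is off and $c>x$. Call the resource \emph{stable} if none of its outputs is unsatisfied.

While the inputs of a resource do not move, each move of an output lowers $x^2/2$ minus the sum of the thresholds of the outputs that are on. So fewer than $16$ such moves make the resource stable. In continuous time, a given resource therefore becomes stable during each unit interval with at least constant probability. After $O(n^2)$ moves in expectation, every resource has been stable at least once. Let $\calS$ be the set of states reachable from that point.

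Call a resource $r$ \emph{special} if it has two inputs and two outputs, and the outputs have thresholds $(1,2)$ or $(2,3)$. We claim that for every other $r$ there is a number $c_r$ such that only outputs with threshold $c_r$ are ever unsatisfied in $\calS$. This is trivial if all outputs have the same threshold. Two cases remain.
\begin{itemize}
\item The resource has at most one input. Let $x$ be its congestion when it was stable. Outputs that are on then have thresholds at least $x$, and outputs that are off have thresholds at most $x$. The input alone can only take the congestion to $x\pm1$. There only outputs with threshold $x$ are unsatisfied, and a move by one of them makes $r$ stable with congestion $x$ again.
\item The resource has two inputs and two outputs $a,b$ with thresholds $c_a<c_b$. If $c_a=0$, then $a$ is off when $r$ is stable and stays satisfied. If $c_b\ge4$, then $b$ is on when $r$ is stable and stays satisfied. If $(c_a,c_b)=(1,3)$, stability forces $a$ to be off and $b$ to be on. The congestion then stays in $\{1,2,3\}$ and neither moves again.
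\end{itemize}

For a resource that is not special, let $\psi_r$ be the minimum of $|n_r-c_r|$ and the number of its unsatisfied outputs. A move of an output lowers $\psi_r$ by one, and a move of an input changes it by at most one.

For a special resource with outputs $a,b$ of thresholds $1,2$, let $y$ be the number of inputs that are off, and define $\psi_r$ by the following table. The unsatisfied outputs are listed in brackets.
\[
\begin{array}{c|lll}
\text{outputs that are on} & y=0 & y=1 & y=2\\ \hline
b & -1 & 0 & 1\ [b]\\
\text{none} & 2^*\ [a,b] & 1\ [b] & 0\\
a & 2.5^*\ [b] & 2.25^*\ [a] & 1.25^*\ [a]\\
a,b & 1.25^*\ [a] & 2.25^*\ [a,b] & 2.25^*\ [a,b]
\end{array}
\]
Again a move of an input changes $\psi_r$ by at most one. In the entries without a star only $b$ can be unsatisfied, and its move lowers $\psi_r$ by one; we put $c_r=2$. In the starred entries, read row by row, the sum of $\Delta\psi_r+1$ over the unsatisfied outputs is
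\[
-\tfrac12,\quad-\tfrac14,\ -\tfrac14,\ -\tfrac14,\quad-\tfrac54,\ -\tfrac14,\ -\tfrac14 .
\]
Thresholds $(2,3)$ reduce to this case by exchanging on and off, which replaces $x$ by $4-x$ and $c$ by $4-c$.

Let $\Psi=\sum_r\psi_r$. Call a state calm if no resource is in a starred entry and every available move raises $\psi$ at the target of the moving player by exactly one. A move changes $\Psi$ by $(\Delta\psi_{\rm source}+1)+(\Delta\psi_{\rm target}-1)$, and all values are multiples of $1/4$. Grouping the moves by their source gives (C3).

For (C2), consider a push from $u$ to $v$ between calm states. The congestion of $u$ is at least $c_u$ in both states, so no output of $u$ has a pull in either. The pulls among the outputs of $v$ can change only if its congestion rises from $c_v-1$ to $c_v$ while an output with threshold $c_v$ is off. Then $\psi_v$ drops from $1$ to $0$, which contradicts calmness. No other resource is affected. Pulls are symmetric, and Lemma~\ref{lem:frame} applies.
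\end{proof}

\section{Player-specific Congestion Games on Graphs of Degree Five}

We now show that neither part of Theorem~\ref{thm:upper} can be extended by a single unit.

\begin{theorem}\label{thm:sim}
Fix a deterministic Turing machine $M$. Given an input $x$ and a number $s\ge|x|$ such that $M$ halts on $x$ within space $s$, one can construct in time polynomial in $s$ a game with two resources per player, an initial state, and two distinct states $S_{\rm acc}$ and $S_{\rm rej}$ with the following properties.
\begin{enumerate}
\item The game has maximum degree five. It can be chosen to be a threshold game, or alternatively to have capacity three.
\item Its Nash equilibria are exactly $S_{\rm acc}$ and $S_{\rm rej}$.
\item With probability at least $1-2^{-s}$, the random best response dynamics makes at least as many steps as $M$ does on $x$, and terminates in $S_{\rm acc}$ if $M$ accepts and in $S_{\rm rej}$ otherwise.
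\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
The following holds for threshold games of maximum degree five, and also for games of capacity three and maximum degree five.
\begin{enumerate}
\item Given a game, an initial state and an equilibrium that the dynamics reaches with probability either at least $2/3$ or at most $1/3$, it is PSPACE-complete to decide which is the case.
\item For some $\delta>0$ and infinitely many $n$, there are a game with $n$ players and an initial state from which the dynamics makes at least $2^{n^\delta}$ steps with probability at least $1-2^{-n^\delta}$.
\end{enumerate}
\end{corollary}

We first describe the components of the construction and a network of constant size that multiplies tokens. From these we build networks that copy and synchronize signals, and finally the simulation.

\subsection{The Components}

We construct a threshold game in which every resource is one of the following \emph{components}.
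\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|c|}\hline
 & relay & AND & OR & switch & collider & ground & sink\\ \hline
number of inputs & 1 & 2 & 2 & 1 & 2 & 0 & 1\\
thresholds of the outputs & 1 & 1 & 2 & 1, 1 & 2, 2, 1 & 0 & none\\ \hline
\end{tabular}
\end{center}
The output of a relay wants to copy its input, and the output of an AND or OR gate wants to take the corresponding Boolean function of the inputs. An output of a switch wants to be on if and only if the input is on and the other output is off. The output of a ground always wants to be off. Outputs for which we have no use end in sinks.

A collider has two \emph{main} outputs with threshold $2$ and a \emph{side} output with threshold $1$. The side output can turn on only if the collider is empty, which requires both inputs to turn on before a main output reacts. Once a main output joins it, it wants to turn off again. This is the only source of new tokens. From our initial state on, a switch never has more than one output on, and a collider never more than two.

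A player with threshold $c$ has delay $10x$ on its source and $10c+x$ on its target at congestion $x\le5$. To obtain capacity three, we add $100$ to all delays with $x\ge4$. The only effect is that an input of a collider cannot turn off while the other input is off and two outputs are on. All arguments below cover both versions.

A \emph{network} is a set of components. Its players and clocks are those of their outputs, and its inputs are the players entering it from outside. The inputs of a collider will always come from OR gates in the same network, so a network has no direct influence on its inputs. When we analyze an acyclic network, we start with all its players off and regard the behavior of its inputs as given. A player \emph{carries a pulse} if it turns on once and then off once. These moves are the \emph{rising} and the \emph{falling edge} of the pulse.

Let $m$ be a large power of two. We write \emph{w.h.p.} for probability $1-e^{-\Omega(m)}$. In a network of size polynomial in $m$, observed for polynomial time, w.h.p.\ every clock rings in every interval of length $m$, and only polynomially often in total. We assume this from now on, except in the proof of Lemma~\ref{lem:ladder}, which does not involve $m$.

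\begin{observation}\label{obs:settle}
Consider an acyclic network of depth $h$.
\begin{enumerate}
\item[(i)] If its inputs are off from time $t$ on, then all its players are off from time $t+4hm$ on.
\item[(ii)] Suppose that it has no collider and that each input stays off or carries a pulse, with rising edges in $[t_0,t_1]$ and falling edges in $[t_2,t_3]$, where $t_2>t_1+hm$. Then each player stays off or carries a pulse, with rising edge in $[t_0,t_1+hm]$ and falling edge in $[t_2,t_3+hm]$. Gates compute their Boolean functions, and each switch passes its pulse to an independent, uniformly random output.
\end{enumerate}
\end{observation}

Both parts follow by induction on the depth. Only a collider of capacity three needs a comment. Once the OR gates in front of it have no input on, four successive intervals of length $m$ ensure that one of its inputs is off, that at most one output is on, that both inputs are off, and that all outputs are off.

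A \emph{distributor} with $N$ outputs, where $N$ is a power of two, attaches a complete binary tree of switches with $N$ leaves to each of its inputs. Its $j$-th output is the root of a balanced tree of OR gates over all $j$-th leaves. In the situation of part~(ii), it sends each pulse to an independent, uniformly random output.

A \emph{wire} of length $\ell$ is a path of $\ell$ relays. A \emph{stage} is a switch whose two outputs enter the same OR gate, and a \emph{stretcher} is a path of stages. In a wire or stretcher, say that a component is on if one of its outputs is. A component that differs from its predecessor copies it at rate one, except that a switch turns on at rate two. Thus rising and falling edges travel forward, and if one catches up with another, both vanish. We may draw independent exponential holding times for each edge in advance. We use three facts about them.
\begin{enumerate}
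\item[(F1)] Both kinds of edges need mean time $1$ per relay. Per stage, a rising edge needs mean time $3/2$ and a falling edge mean time $2$.
\item[(F2)] If $\ell\ge m^2$ is polynomial in $m$, then w.h.p.\ all partial sums of the first $\ell$ holding times of an edge are within $m\sqrt\ell$ of their means. This is a Chernoff bound.
\item[(F3)] For each constant $C$, the travel time through a wire of length $\ell$ has density $\Omega(\ell^{-1/2})$ on $[\ell-C\sqrt\ell,\ell+C\sqrt\ell]$ as $\ell\to\infty$. This follows from Stirling's formula.
\end{enumerate}

\subsection{Multiplying Tokens}

A pair of players \emph{sparks at time $t$} if both are off up to time $t-1$ and both are on throughout $[t,t+1]$. Nothing is assumed about their later behavior. The next lemma is the core of the construction.

\begin{lemma}\label{lem:ladder}
There are constants $K,T_0$ and a finite acyclic network, the \emph{ladder}, with two inputs and $K$ \emph{exit pairs} of outputs, that has the following property. Its clocks from time $-1$ on determine a set $Z\subseteq\{1,\dots,K\}$ with $\E|Z|\ge3$ and times $t_k\in[1,T_0]$ for $k\in Z$. Whenever the inputs spark at time $0$, every exit pair $k\in Z$ sparks at time $t_k$.
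\end{lemma}

\begin{proof}
We start with an infinite network on two tracks, made of blocks $k=1,2,\dots$ Block $k$ has $k$ stages on each track, followed by a \emph{station}. A station consists of a collider, one stage on each track, and a second collider. Each collider takes the two tracks as inputs and continues them with its main outputs. Each side output feeds a relay, and the outputs of the two relays of station $k$ form exit pair $k$.

In the \emph{ideal process} the network is off at time $0$ and both inputs are on from then on. One rising edge travels along each track, and no player on the tracks ever turns off. A side output turns on and off at most once. At the end, one output of every switch and OR gate and both main outputs of every collider are on.

\medskip\noindent\emph{Step 1: In the ideal process, infinitely many exit pairs spark almost surely.}
Let $\calF_k$ be generated by the clocks of the first $k$ blocks. Let $G_k\ge0$ be the time between the two rising edges when they enter station $k$, and $H_k\ge0$ the time between them when they leave it, with $H_0=0$. Let $Y_k$ be the time that the later edge needs for the first $k$ stages of block $k$, minus the time that the earlier edge needs. Then $Y_k$ is independent of $\calF_{k-1}$ and is the difference of two independent sums of $k$ stage times. It is symmetric with variance $5k/2$. We have
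\[
G_k=|H_{k-1}+Y_k|=H_{k-1}+Y_k+\lambda_k,\qquad \lambda_k=2\max\{0,-H_{k-1}-Y_k\}.
\]
Let $\xi_k$ be the time from the later entry into station $k$ to the later exit. Then $H_k\le G_k+\xi_k$, and hence
\begin{equation}\label{eq:gap}
0\le H_k\le\sum_{j\le k}(Y_j+\xi_j+\lambda_j).
\end{equation}

The colliders and stages of a station make at most $12$ moves. So, given the earlier blocks, $\xi_k$ is dominated by a sum of $12$ exponential variables of mean one, and $\sum_{j\le k}\xi_j=O(k)$ almost surely. The sum $\sum_{j\le k}Y_j$ has variance $\Theta(k^2)$. By the central limit theorem and Kolmogorov's zero-one law, $\liminf_k\frac1k\sum_{j\le k}Y_j=-\infty$ almost surely. By \eqref{eq:gap}, $\frac1k\sum_{j\le k}\lambda_j$ is unbounded, so $\sum_k\lambda_k/k=\infty$ by Kronecker's lemma. A sum of nonnegative adapted variables is almost surely finite wherever the sum of their conditional expectations is finite. Therefore
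\begin{equation}\label{eq:div}
\sum_k\frac{\E[\lambda_k\mid\calF_{k-1}]}{k}=\infty\quad\text{almost surely.}
\end{equation}

Let $f$ be the density of $Y_k$. It is a convolution of log-concave densities and hence log-concave, so $f(h+z)f(0)\le f(h)f(z)$ for $h,z\ge0$. Its maximum is $f(0)$, which is $\Omega(k^{-1/2})$ by Chebyshev's inequality. One of its convolution factors is $e^{-|z|}/2$, so $f(h+z)\ge f(h)/e$ for $|z|\le1$. With $h=H_{k-1}$ we obtain
\[
\E[\lambda_k\mid\calF_{k-1}]=2\int_0^\infty zf(h+z)\,dz\le\frac{f(h)\,\E|Y_k|}{f(0)}=O(k)\cdot\Pr[G_k\le1\mid\calF_{k-1}].
\]
Together with \eqref{eq:div}, this gives $\sum_k\Pr[G_k\le1\mid\calF_{k-1}]=\infty$ almost surely.

Let $t$ be the time of the later entry into station $k$. Let $E_k$ be the event that $G_k\le1$, that no output of the first collider rings in $[t-1,t]$, and that the only rings in the station and its relays during $(t,t+2]$ are the following ones, in this order and before time $t+1$:
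\begin{itemize}
\item at the first collider, the side output, its relay, one main output, the side output again, and the other main output;
\item on each track in turn, one output of the switch and then the output of the OR gate;
\item at the second collider, the side output and then its relay.
\end{itemize}
On $E_k$, exit pair $k$ sparks at time $t+1$. The clocks of the station are independent of $t$ and $G_k$, so $\Pr[E_k\mid\calF_{k-1}]$ is a positive constant times $\Pr[G_k\le1\mid\calF_{k-1}]$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $E_k$ occur almost surely.

\medskip\noindent\emph{Step 2: With positive probability, the behavior of the inputs after time $1$ is irrelevant.}
For a component $C$ on the tracks, let $R(C)$ be the time at which its outputs reach their final state in the ideal process. Let $F^-(C)=1$ for the first two switches, and otherwise let $F^-(C)$ be the minimum of $F$ over the predecessors of $C$. Here $F(C)$ is the first time after $F^-(C)$ at which an output of $C$ that is finally on rings. Call the clocks \emph{safe} if $R(C)<F^-(C)$ for all $C$.

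Suppose that the clocks are safe, that the network is off at time $0$, and that the inputs are on during $[0,1]$ and arbitrary afterwards. We claim that the outputs of each $C$ follow the ideal process until $F(C)$. By induction its inputs, and hence its outputs, do so until $F^-(C)$. By then $C$ is in its final state. In that state no further output can turn on, whatever the inputs do. So nothing changes until an output that is on rings, which proves the claim. On $E_k$, each of the two relays has its last ring before time $t+2$ earlier than its collider reaches the final state. Hence exit pair $k$ still sparks.

It remains to show that the clocks are safe with positive probability. Since $R(C)$ is a stopping time, we may take the rings of the outputs of $C$ after $R(C)$ from a second, independent family of clocks. Computing $F$ from the second family alone does not change the event of being safe. It makes the waiting times $F(C)-F^-(C)$ independent exponential variables, independent of all values of $R$, with mean one for switches and OR gates.

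Let $R_k$ and $F_k$ be the values at the last collider of block $k$, with $R_0=0$ and $F_0=1$. Then $R_k-R_{k-1}$ is at most $\xi_k$ plus the larger of two travel times of mean $3k/2$. Likewise $F_k-F_{k-1}$ is at least the smaller of two sums of $2k$ waiting times. Chernoff bounds and the Borel--Cantelli lemma give
\[
R_k\le(3/4+o(1))k^2\quad\text{and}\quad F_k\ge(1-o(1))k^2\quad\text{almost surely.}
\]
For $C$ in block $k$ we have $R(C)-F^-(C)\le R_k-F_{k-1}$. So $V=\sup_C(R(C)-F^-(C))$ is almost surely finite. Choose $a>0$ such that, with positive probability, $V<a$ and the first two switches have $R<1$. Now condition on the waiting times of these two switches exceeding $a$. In distribution, this adds $a$ to every $F(C)$ and leaves $R$ unchanged. Hence the clocks are safe with positive probability.

\medskip\noindent\emph{Step 3: Truncation.}
Independently of the above, with probability $e^{-4}$ no output of the first two switches rings in $[-1,0]$. A spark at time $0$ then finds the network off. So there is an event of positive probability on which infinitely many exit pairs spark, whatever the inputs do later.

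Cut the network after $K$ blocks. If no output of the first two switches rings in $[-1,0]$ and the clocks of the $K$ blocks are safe, let $Z$ contain those $k\le K$ for which $E_k$ occurs with spark time at most $T_0$. Otherwise let $Z$ be empty. By monotone convergence, $\E|Z|\ge3$ for large $K$ and $T_0$.
\end{proof}

\subsection{Copying and Synchronizing Pulses}

A logical signal will be a bundle of players that either all stay off or all carry pulses. The first network below enlarges a bundle by any polynomial factor, but blurs its timing. The second gives up a polynomial factor and restores the timing. If its inputs stay off, neither network moves at all.

\begin{lemma}\label{lem:amp}
Let $N$ be a power of two that is polynomial in $m$. There is an acyclic network of polynomial size with $m^4$ inputs and $N$ outputs, the \emph{amplifier}, with the following property. Suppose that all inputs carry pulses with rising edges in $[0,m^2]$ and falling edges in $[m^6/4,m^6]$. Then w.h.p.\ all outputs carry pulses with rising edges at times $\frac32m^6\pm O(m^4)$ and falling edges at times $2m^6\pm O(m^4)$, and the network is off from time $3m^6$ on.
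\end{lemma}

\begin{proof}
Each input feeds a wire of length $m^4$, and the ends of these wires are grouped into pairs. Each pair feeds a complete $K$-ary tree of ladders with $d=\log_2(Nm^2)$ levels, in which the exit pairs of a ladder are the inputs of its children. Each exit player of the last level feeds a stretcher with $m^6$ stages. All stretchers feed one distributor with $N$ outputs. Since $K$ is constant, the size is polynomial.

\emph{Many stretchers are excited.} By (F2), w.h.p.\ all pulses pass the wires, with rising edges at times $m^4\pm2m^3$ and falling edges in $[m^6/5,2m^6]$. By (F3), the two rising edges of a pair arrive less than one time unit apart with probability $\Omega(m^{-2})$, independently for different pairs. So w.h.p.\ $\Omega(m^2)$ pairs spark.

The clocks of a ladder are independent of the time at which its inputs spark. Hence, below a sparking pair, the sparks guaranteed by Lemma~\ref{lem:ladder} form a Galton--Watson process with mean $\mu\ge3$ and at most $K$ children per individual. Its $d$-th generation has mean $\mu^d$ and second moment $O(\mu^{2d})$. By the Paley--Zygmund inequality, it has size at least $\mu^d/2\ge2^d$ with probability $\Omega(1)$. Different trees have independent clocks. So w.h.p.\ at least $Nm^2$ stretchers have their input on during some interval of length one.

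\emph{The excitation is brief.} Before the falling edges arrive, a root ladder makes only a constant number of moves. It therefore reaches the final state of the ideal process within time $O(m)$ after the rising edges, with all exit players off. From then on none of its players turns on. Indeed, by induction along the ladder, the inputs of each component only turn off. Then the congestion of a switch or relay stays at least one, and that of an OR gate or collider stays at least two. By Observation~\ref{obs:settle}(i), all other ladders are off outside the period $m^4\pm3m^3$. In particular, so are the inputs of the stretchers.

\emph{The stretchers produce clean pulses.} Polynomially many edges enter a stretcher, all during this period. By (F1) and (F2), w.h.p.\ every rising edge that survives leaves at time $\frac32m^6\pm O(m^4)$, and every falling edge that survives leaves at time $2m^6\pm O(m^4)$. The two kinds alternate at the output. So the output either stays off or carries a single pulse with this timing.

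If the input is on during a unit interval, the output turns on with probability $\Omega(1)$. To see this, let every component copy its predecessor at rate one, and let every switch in addition copy it at rate one if the predecessor is on. This realization is monotone in the input, so it suffices to consider one pulse of length one. By (F1) and the strong law of large numbers, even on an infinite stretcher the falling edge gains only a finite amount of time on the rising edge after its own first step. With positive probability, the rising edge passes the first switch before the pulse ends and the first holding time of the falling edge exceeds this amount. Then the edges never meet.

Given their inputs, the stretchers are independent. So w.h.p.\ $\Omega(Nm^2)$ pulses enter the distributor, and then w.h.p.\ each of its outputs receives at least one. Observation~\ref{obs:settle} gives the remaining claims.
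\end{proof}

\begin{lemma}\label{lem:sync}
There is a power of two $N$, polynomial in $m$, such that for every integer $\ell\in[m^8,2m^8]$ there is an acyclic network of polynomial size with $N$ inputs and $m^5$ outputs, the \emph{synchronizer}, with the following property. Suppose that all inputs carry pulses with rising edges at times $\pm O(m^4)$ and falling edges at times $m^6/2\pm O(m^4)$. Then there is a time $t=\ell\pm O(m^4)$ such that w.h.p.\ all outputs carry pulses with rising edges in $[t,t+m^2/2]$ and falling edges at times $\ell+m^6/2\pm O(m^5)$, and the network is off from time $\ell+m^6$ on.
\end{lemma}

\begin{proof}
A formula of height $0$ is a single input, and a formula of height $h+1$ is $(f_1\vee f_2)\wedge(f_3\vee f_4)$, where the $f_i$ are formulas of height $h$ on disjoint inputs. If the inputs are true independently with probability $p$, then the formula of height $h$ is true with probability $g^h(p)$, the $h$-th iterate of $g(p)=(2p-p^2)^2$. The map $g$ is increasing on $[0,1]$, and its fixed points there are $0$, $p^*=(3-\sqrt5)/2$ and $1$. We have $g'(p^*)>1$, $g(p)\le4p^2$ and $1-g(1-p)\le2p^2$. So for $h=C\log_2m$, with a large integer constant $C$,
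\begin{equation}\label{eq:val}
g^h(p^*-m^{-6})\le e^{-m}\quad\text{and}\quad g^h(p^*+m^{-6})\ge1-e^{-m}.
\end{equation}
Let $N=m^54^h$, where we may assume $N\ge m^{12}$. Each input of the synchronizer feeds a wire of length $\ell$. The wires feed a distributor with $N$ outputs, and these feed $m^5$ disjoint formulas of height $h$.

By (F2), w.h.p.\ all pulses pass the wires, with rising edges at times $\ell\pm O(m^5)$ and falling edges at times $\ell+m^6/2\pm O(m^5)$. So Observation~\ref{obs:settle}(ii) applies to the rest of the network, which has depth $O(\log m)$. It remains to show that all outputs rise, and that they do so at nearly the same time.

Define $\theta\in(0,1)$ by $1-e^{-\theta}=p^*$. Let $\varphi(u)$ be the expected fraction of the rising edges whose holding times take them through their wire by time $u$. Choose $t^*$ with $\varphi(t^*)=\theta$. By Chebyshev's inequality, $t^*=\ell\pm O(m^4)$. By (F3), $\varphi$ has slope $\Omega(m^{-4})$ on $[t^*-1,t^*+1]$. The wires are independent. So by Hoeffding's inequality, w.h.p.\ at most $(\theta-m^{-5})N$ rising edges arrive by time $t^*-1$, and at least $(\theta+m^{-5})N$ arrive by time $t^*+1$.

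The distributor throws these edges into $N$ bins, independently and uniformly. Throwing a Poisson number of balls with mean $\alpha N$ would occupy the bins independently with probability $1-e^{-\alpha}$. Compare with $\alpha=\theta\mp m^{-5}/2$. W.h.p.\ the bins hit by the edges that arrive by time $t^*-1$ lie in a random set that contains each bin independently with probability at most $p^*-m^{-6}$. Likewise, the bins hit by the edges that arrive by time $t^*+1$ include such a set with probability parameter at least $p^*+m^{-6}$. By \eqref{eq:val}, w.h.p.\ no output is on at time $t^*-1$ and all outputs are on at time $t^*+O(m\log m)$. We take $t=t^*-1$.
\end{proof}

\subsection{Simulating the Machine}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
We may assume that $M$ has one tape. Write its configurations as words of length $O(s)$ in which the symbol under the head also records the state. Each symbol of the next configuration is determined by three adjacent symbols of the current one, and halting configurations repeat. Introduce a variable for every position and every symbol, which is true if the position holds that symbol. The next value of each variable $z$ is a monotone formula $f_z$ of constant size in the current variables. A formula that is always false is realized by a ground.

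We add a variable $z_0$, the \emph{pacemaker}. Its formula $f_{z_0}$ is the disjunction of all variables that record a non-halting state. Let $f_{\rm acc}$ be the disjunction of those that record the accepting state. Both are realized by balanced trees. Let $m$ be the smallest power of two above $Cs$, for a large constant $C$ depending on $M$.

\medskip\noindent\emph{The game.} Every variable has an amplifier whose outputs feed a synchronizer. We use $\ell=m^8+m^5$ for the pacemaker and $\ell=m^8$ for the other variables. Each of the $m^4$ inputs of the amplifier of a variable $z$, including $z=z_0$, is the output of its own copy of the formula $f_z\wedge z_0$. Every occurrence of a variable in a formula uses a separate output of that variable's synchronizer, and $m^5$ outputs suffice for this.

One copy of $f_{\rm acc}$ feeds a \emph{latch}. This is an OR gate whose output passes through a relay and returns as its second input. Once the two players of the latch are both on, they stay on.

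To start the computation, consider the pacemaker and the variables that are true in the initial configuration. In front of each input of their synchronizers we insert an OR gate. Its second input is the end of a wire of length $m^6/2$ that begins at a ground. In the initial state, the outputs of the relays in these wires are on and all other players are off.

The ladder is a fixed finite network, so the game can be constructed in polynomial time. Colliders have degree five, all other components have degree at most three, and the initial congestions are at most two.

\medskip\noindent\emph{The equilibria.} If a side output is on and satisfied, it is alone on its collider, and then the main outputs are unsatisfied. So in an equilibrium all side outputs are off. The capacity holds back no input of a collider in an equilibrium, since that would require outputs to be on at congestion at least three. Hence a component whose inputs are all off has all its outputs off. Every directed cycle other than the latch contains a side output. By induction, all players outside the latch are off. The two players of the latch are then both on or both off. Both possibilities are equilibria, and we call them $S_{\rm acc}$ and $S_{\rm rej}$.

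\medskip\noindent\emph{The dynamics.} The latch has no influence on the other players, so we set it aside. The computation proceeds in rounds $j=0,1,\dots$ To apply our lemmas, we first give each round its own copy of the synchronizers, formulas and amplifiers, which makes the network acyclic.

Say that round $j$ \emph{starts correctly at time $\tau_j$} if the following holds. The synchronizers of the pacemaker and of the variables that are true in configuration $j$ receive pulses as in Lemma~\ref{lem:sync}, shifted by $\tau_j$, and the other synchronizers receive nothing. By (F2), w.h.p.\ round $0$ starts correctly at time $0$.

Suppose that round $j$ starts correctly and that configuration $j$ is not halting. All of the following holds w.h.p. By Lemma~\ref{lem:sync}, the outputs for the true variables rise at times $\tau_j+m^8\pm O(m^4)$. Those of the pacemaker rise later, in an interval $[t,t+m^2/2]$ with $t=\tau_j+m^8+m^5\pm O(m^4)$. All of them fall at times $t+m^6/2\pm O(m^5)$. The formulas $f_z$ have thus been evaluated when the pacemaker arrives. So the amplifiers of the pacemaker and of the variables that are true in configuration $j+1$ receive pulses with rising edges in $[t,t+m^2]$ and falling edges in $[t+m^6/4,t+m^6]$. The other amplifiers receive nothing. By Lemma~\ref{lem:amp}, round $j+1$ starts correctly at time $\tau_{j+1}=t+\frac32m^6$. The hypothesis of Lemma~\ref{lem:amp} contains no hidden constant, so the error terms do not grow from round to round.

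Let configuration $T$ be the first halting one. In round $T$ the amplifier of the pacemaker receives nothing. In round $T+1$, therefore, no amplifier receives anything, and all players end up off. If $M$ accepts, the output of $f_{\rm acc}$ carries a pulse of length $\Omega(m^6)$ in round $T$. Otherwise it is never on.

We now identify the copies. Call a component \emph{busy} if one of its inputs or outputs is on. The synchronizers and formulas of round $j$ stop being busy by time $t+\frac54m^6$, before those of round $j+1$ become busy. The amplifiers stop being busy by time $t+3m^6$, and their next copies do not become busy before time $t+m^8$. So no two copies of a component are ever busy together. A component that is not busy has no unsatisfied output. Hence, up to the first time that two copies of a component are busy, identifying the copies gives a process with exactly the transition rates of our game. The conclusions above therefore hold for the game itself. A pulse of length $\Omega(m^6)$ sets the latch w.h.p., and without a pulse the latch stays off.

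Each round contains at least one move and fails with probability $e^{-\Omega(m)}$. Since $M$ halts within space $s$, there are $T+2\le2^{O(s)}$ rounds. For large $C$, the total failure probability is at most $2^{-s}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Hardness follows from Theorem~\ref{thm:sim}, applied to a machine that decides a PSPACE-complete language in polynomial space. For membership we use Milchtaich's theorem~\cite{Mil} that from every state some sequence of polynomially many best responses reaches an equilibrium. The dynamics follows such a sequence with probability at least $2^{-\mathrm{poly}(n)}$. So it terminates within $2^{\mathrm{poly}(n)}$ steps with probability at least $0.99$. An entry of the corresponding power of the transition matrix can be approximated in polynomial space by recursive squaring with polynomially many bits of precision.

For the second part, apply Theorem~\ref{thm:sim} to a binary counter that makes $2^{\Omega(s)}$ steps in space $s$. The number of players is polynomial in $s$.
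\end{proof}

\begin{thebibliography}{99}

\bibitem{AGMRV} H.~Ackermann, P.~W. Goldberg, V.~S. Mirrokni, H.~R\"oglin, and B.~V\"ocking. Uncoordinated two-sided matching markets. \emph{SIAM Journal on Computing} 40(1), 2011.

\bibitem{AR} H.~Ackermann and H.~R\"oglin. On the convergence time of the best response dynamics in player-specific congestion games. arXiv:0805.1130, 2008.

\bibitem{ARV} H.~Ackermann, H.~R\"oglin, and B.~V\"ocking. Pure Nash equilibria in player-specific and weighted congestion games. \emph{Theoretical Computer Science} 410(17), 2009.

\bibitem{FP} A.~Fabrikant and C.~H. Papadimitriou. The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. In \emph{Proc.\ SODA}, 2008.

\bibitem{FPT} A.~Fabrikant, C.~H. Papadimitriou, and K.~Talwar. The complexity of pure Nash equilibria. In \emph{Proc.\ STOC}, 2004.

\bibitem{Fog} S.~R. Foguel. More on the ``zero-two'' law. \emph{Proceedings of the AMS} 61, 262--264, 1976.

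\bibitem{FW} S.~R. Foguel and B.~Weiss. On convex power series of a conservative Markov operator. \emph{Proceedings of the AMS} 38, 1973.

\bibitem{Ieong} S.~Ieong, R.~McGrew, E.~Nudelman, Y.~Shoham, and Q.~Sun. Fast and compact: A simple class of congestion games. In \emph{Proc.\ AAAI}, 2005.

\bibitem{Mil} I.~Milchtaich. Congestion games with player-specific payoff functions. \emph{Games and Economic Behavior} 13(1), 111--124, 1996.

\bibitem{MS} V.~S. Mirrokni and A.~Skopalik. On the complexity of Nash dynamics and sink equilibria. In \emph{Proc.\ EC}, 2009. arXiv:0902.0382.

\bibitem{vN} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, Princeton University Press, 1956.

\bibitem{Ros} R.~W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{International Journal of Game Theory} 2, 65--67, 1973.

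\bibitem{Val} L.~G. Valiant. Short monotone formulae for the majority function. \emph{Journal of Algorithms} 5(3), 363--366, 1984.

\end{thebibliography}

\end{document}
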